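\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\bf A dead core, uniform in the boundary data, for a distributed optimal control problem governed by an elliptic variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed control of an obstacle problem with zero obstacle, mixed boundary conditions and cost $\frac12\|u_g\|_{L^2}^2+\frac M2\|g\|_{L^2}^2$ has a unique solution (Boukrouche--Tarzia), which can be approximated by finite elements (Olgu\'in--Tarzia). The purpose of this paper is to find out where this optimal control acts. In any bounded Lipschitz domain of $\mathbb R^n$, we prove that the optimal control and its state vanish identically at distance greater than $30\sqrt n\,M^{1/4}$ from the boundary. This bound does not depend on the domain, the boundary temperature or the heat flux, and it fails if $30$ is replaced by a number smaller than $\sqrt2$. Finally, we obtain the width of the layer in which the control acts when $M\to0^+$. Along a $C^2$ Dirichlet portion of the boundary it is $(\beta+o(1))(4M)^{1/4}$, where $\beta\approx2.365$ solves $\tan\beta+\tanh\beta=0$. Along a $C^2$ Neumann portion with a continuous and strictly incoming heat flux it is $(\pi/2+o(1))(4M)^{1/4}$.
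\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary is split into two disjoint measurable parts $\Gamma_1$ and $\Gamma_2$, where $\Gamma_1$ has positive measure and $\Gamma_2$ may be empty. Given an internal energy $g$, a constant temperature $b>0$ and a heat flux $q$, the free boundary problem $(S)$ reads
\begin{equation}
u\ge0,\qquad -\Delta u\ge g,\qquad u\,(\Delta u+g)=0\qquad\text{in }\Omega,
\end{equation}
\begin{equation}
u=b\quad\text{on }\Gamma_1,\qquad -\partial_\nu u=q\quad\text{on }\Gamma_2.
\end{equation}
We use the notation
\begin{gather*}
H=L^2(\Omega),\qquad Q=L^2(\Gamma_2),\qquad V=H^1(\Omega),\qquad V_0=\{v\in V:\ v|_{\Gamma_1}=0\},\\
K=\{v\in V:\ v\ge0,\ v|_{\Gamma_1}=b\},\qquad a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,
\end{gather*}
and we fix $\lambda>0$ such that $a(v,v)\ge\lambda\|v\|_V^2$ on $V_0$. For $g\in H$ and $q\in Q$, the state of $(S)$ is by definition the unique $u=u_g\in K$ with
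\begin{equation}\label{vi}
a(u,v-u)\ge(g,v-u)_H-(q,v-u)_Q\qquad\forall\,v\in K.
\end{equation}
The optimal control problem is the following one.

\vspace{.2cm}
\noindent Problem $(P)$: Given $M>0$, find $g_{op}\in H$ such that
\begin{equation}\label{P}
J(g_{op})=\min_{g\in H}J(g),\qquad J(g)=\frac12\|u_g\|_H^2+\frac M2\|g\|_H^2.
\end{equation}

Existence and uniqueness of $g_{op}$ were obtained in \cite{BT}, and the convergence of its finite element approximations in \cite{OT}. Optimality conditions for the control of variational inequalities go back to \cite{Mi,MP}. For subharmonic obstacles, such problems are equivalent to state constrained problems for the Poisson equation \cite[Theorem 5.1]{CW}, and hence to fourth order obstacle problems, whose regularity is studied in \cite{Al,CF,Fr}. For linear state equations, the influence of localized data on the optimal control decays exponentially in space \cite{GSW}, which is a spatial form of the turnpike property \cite{TZ}. Solutions with compact support are known for variational inequalities with a source of strict sign \cite{Br} and for higher order equations with sublinear absorption \cite{Be}. In those two situations the size of the support depends on the size of the data.

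Our objective is to answer the following question: \emph{in which part of $\Omega$ does the optimal control of $(P)$ act?} The special feature of \eqref{P} is that the desired state and the obstacle are both zero. Inside $\Omega$ the optimality system is therefore invariant under multiplication by positive constants, and it has neither a source nor a sublinear term. One might expect only exponential decay away from the boundary. We show that the control and the state vanish exactly outside a boundary layer, whose width is bounded independently of $b$, $q$ and $\Omega$. We have not found a result of this kind in the literature.

In Section 2, we derive the optimality system of $(P)$. This adapts known facts \cite{CW,Mi,MP} to mixed boundary conditions on a Lipschitz domain.

In Section 3, we prove that $g_{op}$ and $u_{g_{op}}$ vanish at distance greater than $30\sqrt n\,M^{1/4}$ from $\partial\Omega$, and that the orders in $M$ and in $n$ are optimal. The first tool is a gradient estimate of Cheng--Yau and Li--Yau type \cite{CY,LY}. Related inequalities for positive entire solutions of biharmonic equations are given in \cite{FWX,NNP}, and the shift $u+\delta$ and the completion of the square which we use appear in \cite{FWX}. The second tool is a fourth order substitute for the comparison function in Caffarelli's nondegeneracy lemma \cite{Ca}.

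In Section 4, we compute the asymptotic width of the layer when $M\to0^+$, along $C^2$ portions of $\Gamma_1$ and along $C^2$ portions of $\Gamma_2$ on which $q$ is continuous and negative.

\section{Optimality system of the problem (P)}

\begin{lemma}\label{pert}
Let $g,k\in H$, and let $\varphi\in V_0$ satisfy $u_g+\varphi\ge0$. Then $z=(u_{g+k}-u_g-\varphi)^+\in V_0$ satisfies
\begin{equation}
a(z,z)\le(k,z)_H-a(\varphi,z).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{vi} we take $v=u_{g+k}-z=\min(u_{g+k},u_g+\varphi)\in K$ for the control $g+k$, and $v=u_g+z\in K$ for the control $g$. The sum of the two inequalities is $a(u_{g+k}-u_g,z)\le(k,z)_H$. It remains to note that $a(z,z)=a(u_{g+k}-u_g-\varphi,z)$.
\end{proof}

From now on we write
\[
u=u_{g_{op}},\qquad w=-g_{op},\qquad \Omega^+=\{x\in\Omega:\ u(x)>0\}.
\]

\begin{theorem}\label{opt}
The optimal pair has the following properties:
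\begin{enumerate}
\item[a)] $w\ge0$, $w\in V_0$, and
\begin{equation}\label{adj}
(u,\varphi)_H-M\,a(w,\varphi)\ge0\qquad\forall\,\varphi\in V_0\ \text{ with }\ u+\varphi\ge0;
\end{equation}
\item[b)] $w=0$ a.e.\ in $\{u=0\}$, and
\begin{equation}\label{state}
a(u,\varphi)+(w,\varphi)_H+(q,\varphi)_Q=0\qquad\forall\,\varphi\in V_0\ \text{ with }\ q^+\varphi=0\text{ on }\Gamma_2;
\end{equation}
\item[c)] $u\in C^1(\Omega)$, the functions $u$ and $w$ are smooth in the open set $\Omega^+$, and
\begin{equation}\label{system}
\Delta u=w>0,\qquad M\Delta w=-u\qquad\text{in }\Omega^+.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $g=g_{op}$. Lemma \ref{pert} with $k=-g^+$ and $\varphi=0$ gives $z=0$, that is, $0\le u_{g+k}\le u$. Hence $J(g+k)\le J(g)-\frac M2\|g^+\|_H^2$, and so $w\ge0$.

For $k\in H$, let $y_k\in V_0$ be defined by $a(y_k,\psi)=(k,\psi)_H$ for all $\psi\in V_0$. These functions form a dense subspace of $V_0$, because $a(y_k,\psi)=0$ for all $k$ implies $\psi=0$. Let $\varphi$ be as in \eqref{adj} and $0<t\le1$. Lemma \ref{pert}, applied to $tk$ and $t\varphi$, gives
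\[
0\le u_{g+tk}\le u+t\varphi+z,\qquad \|z\|_V\le\frac t\lambda\,\|y_k-\varphi\|_V.
\]
Therefore $0\le J(g+tk)-J(g)\le t(u,\varphi)_H+(u,z)_H-Mt(w,k)_H+O(t^2)$. Dividing by $t$ and letting $t\to0^+$, we get
\begin{equation}\label{dir}
M(w,k)_H\le(u,\varphi)_H+\frac1\lambda\|u\|_H\|y_k-\varphi\|_V\qquad\forall\,k\in H.
\end{equation}
With $\varphi=0$ and $\pm k$, this shows that $y_k\mapsto(w,k)_H$ is a well defined bounded linear form. So there is $p\in V_0$ with $(w,k)_H=a(y_k,p)=(k,p)_H$ for all $k$. Thus $w=p\in V_0$ and $(w,k)_H=a(w,y_k)$. Letting $y_k\to\varphi$ in \eqref{dir}, we obtain \eqref{adj}.

\vspace{.1cm}
b) Let $\xi(\varphi)$ be the left hand side of \eqref{state}, so that \eqref{vi} reads $\xi(v-u)\ge0$ for $v\in K$. Let $\chi$ be the characteristic function of $\{u=0\}$, and $\chi_\delta=(1-u/\delta)^+$ for $\delta>0$. If $0\le\varphi\in V_0\cap L^\infty(\Omega)$, then $u\pm t\varphi(1-\chi_\delta)\in K$ for small $t$. Since $\nabla u\cdot\nabla\chi_\delta\le0$, it follows that
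\[
0\le\xi(\varphi)=\xi(\chi_\delta\varphi)\le\int_\Omega\chi_\delta\,\nabla u\cdot\nabla\varphi\,dx+(\chi_\delta w,\varphi)_H+(q^+,\varphi)_Q.
\]
As $\nabla u=0$ a.e.\ in $\{u=0\}$, the limit $\delta\to0^+$ gives the Lewy--Stampacchia type inequality
\begin{equation}\label{LS}
0\le\xi(\varphi)\le(\chi w,\varphi)_H+(q^+,\varphi)_Q.
\end{equation}
In particular $0\le w-\Delta u\le\chi w$ in the sense of distributions, so that $u\in H^2_{loc}(\Omega)$. Then $\Delta u=0$ a.e.\ in $\{u=0\}$, and hence $w-\Delta u=\chi w$ in $\Omega$.

Let $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$. For $v\in K$ we have $(1-\zeta)v+\zeta u\in K$, and therefore
\[
0\le\xi\big((1-\zeta)(v-u)\big)=\xi(v-u)-(\zeta\chi w,v-u)_H.
\]
This says that $u$ is also the state of the control $-(1-\zeta\chi)w$. By optimality $\zeta\chi w=0$, and so $\chi w=0$. Finally, \eqref{state} follows by applying \eqref{LS} to $\min(\varphi^\pm,j)$ and letting $j\to\infty$.

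\vspace{.1cm}
c) By a) and b), the nonnegative functions $u$ and $w$ satisfy $\Delta u=w\ge0$ and $-M\Delta w\le u$ weakly in $\Omega$. The local bound for subsolutions \cite[Theorem 8.17]{GT} shows that $u$, and then $w$, is locally bounded. Hence $u\in C^1(\Omega)$. Small multiples of $\pm\varphi$, with $\varphi\in C_c^\infty(\Omega^+)$, are admissible in \eqref{adj}. Thus $M\Delta w=-u$ in $\Omega^+$, and both functions are smooth there. A zero of $w$ in $\Omega^+$ would be a minimum point with $\Delta w<0$, which is impossible.
\end{proof}

We take the representative of $g_{op}$ which is smooth in $\Omega^+$ and zero elsewhere. Then $\Omega^+$ is exactly the set where the optimal control acts.

\section{Dead core of the optimal control problem}

The two lemmas of this section are local, and in them $u$ denotes any function which satisfies the following hypothesis in an open set $\mathcal O\subset\mathbb R^n$:
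\begin{equation}\label{A}
\begin{gathered}
u\in C^1(\mathcal O),\qquad u\ge0,\qquad u\in C^4(\mathcal O^+)\ \text{ where }\ \mathcal O^+=\{u>0\},\\
w:=\Delta u>0\quad\text{and}\quad\Delta w\le-u\qquad\text{in }\mathcal O^+.
\end{gathered}
\end{equation}
Nothing is assumed on the geometry of $\partial\mathcal O^+$, or on the limits of $w$ there. We only use that $\nabla u=0$ wherever $u=0$.

Let $B_r$ be the open ball of radius $r$ centered at the origin. We fix
\[
R=15\sqrt n
\]
and an open set $G$ with $0\in G$ and $\overline G\cap\overline B_{2R}\subset\mathcal O$. For Theorem \ref{core} we will take $G=\mathbb R^n$, and then the conditions on $\partial G$ below are void. Another choice is needed in Section 4.

\begin{lemma}\label{grad}
Assume \eqref{A} and
\begin{equation}\label{G1}
|\nabla u|^2\le4n\,u\,w\qquad\text{on }\mathcal O^+\cap\partial G\cap B_{2R}.
\end{equation}
Then
\begin{equation}\label{LYest}
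|\nabla u|^2\le4n\,u\Big(w+\frac{100\,n}{R^2}\,u\Big)\qquad\text{in }\mathcal O^+\cap\overline G\cap\overline B_R.
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=1/(4n)$ and $\delta>0$. In $\mathcal O^+$ we define
\[
f=\log(u+\delta),\qquad p=|\nabla f|^2,\qquad s=\frac w{u+\delta}>0,\qquad F=\alpha p-s.
\]
Direct differentiation gives $\Delta f=s-p$ and
\[
\Delta s+2\nabla f\cdot\nabla s=\frac{\Delta w}{u+\delta}-s^2\le0,\qquad
\Delta p+2\nabla f\cdot\nabla p=2|\nabla^2f|^2+2\nabla f\cdot\nabla s.
\]
In the last term we substitute $\nabla s=2\alpha\,\nabla^2f\,\nabla f-\nabla F$. Since $|N|^2\ge(\operatorname{tr}N)^2/n$ for every $n\times n$ matrix $N$, we obtain
\begin{align*}
\Delta F+2(1+\alpha)\nabla f\cdot\nabla F
&\ge2\alpha\,|\nabla^2f+\alpha\nabla f\otimes\nabla f|^2-2\alpha^3p^2\\
&\ge8\alpha^2\big((1-\alpha)p-s\big)^2-2\alpha^3p^2.
\end{align*}
Where $F>0$ we have $(1-\alpha)p-s\ge(1-2\alpha)p\ge p/2$. Consequently
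\begin{equation}\label{sub}
\Delta F+2(1+\alpha)\nabla f\cdot\nabla F\ge\tfrac32\,\alpha^2p^2\qquad\text{in }\{F>0\}.
\end{equation}

Let $\rho=2R$ and $\eta=1-|x|^2/\rho^2$, and let $m$ be the supremum of $\eta^2F$ over $\mathcal O^+\cap\overline G\cap\overline B_\rho$. We claim that $m\le225\,n/\rho^2$, and we may suppose $m>0$. We have $F\le\alpha\delta^{-2}|\nabla u|^2$, where the right hand side is continuous in $\mathcal O$ and vanishes on $\{u=0\}$. Hence $m$ is finite and is attained at a point $x_1\in\mathcal O^+\cap B_\rho$. By \eqref{G1}, $F\le0$ on $\mathcal O^+\cap\partial G\cap B_\rho$. So $x_1\in G$, and $x_1$ is an interior local maximum.

At $x_1$ we have $\eta\nabla F=-2F\nabla\eta$ and $\Delta(\eta^2F)\le0$. These relations give
\[
\eta^2\Delta F\le\big(6|\nabla\eta|^2-2\eta\Delta\eta\big)F=\frac{24(1-\eta)+4n\eta}{\rho^2}\,F\le\frac{24n}{\rho^2}\,F
\]
and
\[
2(1+\alpha)\eta^2\,\nabla f\cdot\nabla F=-4(1+\alpha)\,\eta F\,\nabla f\cdot\nabla\eta\le\frac{10\,\eta\sqrt p}\rho\,F.
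\]
From \eqref{sub} and $0<F\le\alpha p$ we deduce
\[
\tfrac32\,\alpha p\,\eta^2\le\frac{24n}{\rho^2}+\frac{10\,\eta\sqrt p}\rho .
\]
In terms of $X=\rho\,\eta\sqrt p/(2n)$ this is $\frac32X^2\le24+20X$, so that $X\le15$. Then $m\le\alpha p\,\eta^2=nX^2/\rho^2\le225\,n/\rho^2$, as claimed.

Since $\eta\ge3/4$ in $\overline B_R$, we get $F\le100\,n/R^2$ in $\mathcal O^+\cap\overline G\cap\overline B_R$. The limit $\delta\to0^+$ gives \eqref{LYest}.
\end{proof}

\begin{lemma}\label{vanish}
Assume \eqref{A}, \eqref{G1} and
\begin{equation}\label{G2}
2n\,u+4|x|\,|\nabla u|\le|x|^2w\qquad\text{on }\mathcal O^+\cap\partial G\cap B_{2R}.
\end{equation}
Then $u(0)=0$.
\end{lemma}

\begin{proof}
Let $r=|x|$ and $\mu=120\,n\,r^4/R^4$. In $\mathcal O^+$ we define
\[
\Psi=(2n-\mu)\,u+4\,x\cdot\nabla u-r^2w.
\]
We have $\Delta(x\cdot\nabla u)=x\cdot\nabla w+2w$ and $\Delta(r^2w)=2nw+4x\cdot\nabla w+r^2\Delta w$. So the terms with $\nabla w$ cancel, and
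\begin{equation}\label{DPsi}
\Delta\Psi=8w-r^2\Delta w-\Delta(\mu u)\ge8w+r^2u-\Delta(\mu u).
\end{equation}

Suppose that $u(0)>0$, so that $\Psi(0)>0$. We have $\Psi\le2nu+4r|\nabla u|$, where the right hand side is continuous in $\mathcal O$ and vanishes on $\{u=0\}$. Hence $\Psi$ attains a positive maximum over $\mathcal O^+\cap\overline G\cap\overline B_R$ at some point $x_1$, and $x_1\notin\partial G$ by \eqref{G2}. At $x_1$ we set
\[
\sigma=\frac{r^2w}{n\,u},\qquad\tau=\frac{r\,|\nabla u|}{n\,u}.
\]
The inequalities $\Psi(x_1)>0$ and \eqref{LYest} give $\sigma+\mu/n<2+4\tau$ and $\tau^2\le4\sigma+400$. Therefore
\[
0\le\frac\mu n<102+4\tau-\frac{\tau^2}4=118-\frac{(\tau-8)^2}4 .
\]
It follows that $r<R$, $\tau<30$ and $\sigma<122$. In particular $x_1$ is an interior maximum, and $\Delta\Psi(x_1)\le0$. On the other hand, at $x_1$,
\begin{align*}
\Delta(\mu u)&\le\frac{120\,n}{R^4}\big(r^4w+8r^3|\nabla u|+4(n+2)r^2u\big)\\
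&\le\frac{120\,n^2}{R^4}\,(\sigma+8\tau+12)\,r^2u\le\frac{120\cdot374}{15^4}\,r^2u\le r^2u.
\end{align*}
Then \eqref{DPsi} gives $\Delta\Psi(x_1)\ge8w(x_1)>0$, a contradiction.
\end{proof}

We now return to the optimal pair, and we write $d(x)=\operatorname{dist}(x,\partial\Omega)$.

\begin{theorem}\label{core}
Let $n\ge1$, $M>0$ and $b>0$.
\begin{enumerate}
\item[a)] For every bounded Lipschitz domain $\Omega$ and every $q\in Q$,
\begin{equation}
u_{g_{op}}=0\quad\text{and}\quad g_{op}=0\qquad\text{in }\ \Omega_M=\big\{x\in\Omega:\ d(x)>30\sqrt n\,M^{1/4}\big\}.
\end{equation}
\item[b)] If $\Omega$ is a ball of radius $\varrho<\sqrt{2n}\,M^{1/4}$ and $\Gamma_2=\emptyset$, then $u_{g_{op}}>0$ and $g_{op}<0$ in all of $\Omega$. Hence, for every $n$ and $M$, part a) becomes false if $30$ is replaced by a number smaller than $\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $x_0\in\Omega_M$. By Theorem \ref{opt} c), the function $x\mapsto u(x_0+M^{1/4}x)$ satisfies \eqref{A} in a neighborhood of $\overline B_{2R}$. Lemma \ref{vanish} with $G=\mathbb R^n$ gives $u(x_0)=0$. The assertion on $g_{op}$ follows from Theorem \ref{opt} b).

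\vspace{.1cm}
b) Let $\Omega=B_\varrho$. Since $\Delta u\ge0$, we have $u\le b$. Then $-M\Delta w\le b$ with $w\in H_0^1(\Omega)$, and comparison with a multiple of $\varrho^2-|x|^2$ gives $w\le b\varrho^2/(2nM)$. The same comparison for $-\Delta(b-u)=w$ gives
\[
u\ge b\Big(1-\frac{\varrho^4}{4n^2M}\Big)>0.
\]
Thus $\Omega^+=\Omega$, and $g_{op}<0$ by \eqref{system}.
\end{proof}

\noindent\textbf{Remark 1}: The obstacle is essential. Without the constraint $u\ge0$, the optimal pair solves $\Delta u=w$, $M\Delta w=-u$ in all of $\Omega$. It is then analytic, and since $b>0$ neither function can vanish on a nonempty open set.

\vspace{.1cm}
\noindent\textbf{Remark 2}: Lemma \ref{vanish} contains a Liouville theorem without growth condition: the only function which satisfies \eqref{A} in $\mathcal O=\mathbb R^n$ is $u=0$.

\section{Width of the layer when $M\to0^+$}

In this section $\Omega$, $b$ and $q$ are fixed, and $\varepsilon=M^{1/4}$. Let $\Phi$ be the solution of
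\[
\Phi''''+\Phi=0,\qquad\Phi(0)=\Phi'(0)=\Phi''(0)=0,\qquad\Phi'''(0)=1.
\]
With $\sigma=s/\sqrt2$, we have
\begin{align*}
\Phi(s)&=\tfrac1{\sqrt2}(\cosh\sigma\sin\sigma-\sinh\sigma\cos\sigma),&\Phi'(s)&=\sinh\sigma\sin\sigma,\\
\Phi''(s)&=\tfrac1{\sqrt2}(\cosh\sigma\sin\sigma+\sinh\sigma\cos\sigma),&\Phi'''(s)&=\cosh\sigma\cos\sigma.
\end{align*}
The first positive zeros of $\Phi''$ and of $\Phi'''$ are, respectively,
\begin{equation}
\ell_1=\sqrt2\,\beta\approx3.345,\qquad\ell_2=\frac\pi{\sqrt2}\approx2.221,
\end{equation}
where $\beta$ is the root of $\tan\beta+\tanh\beta=0$ in $(\pi/2,\pi)$. The functions $\Phi$ and $\Phi'$ are positive in $(0,\ell_1]$.

Let $\Sigma$ be a relatively open portion of $\partial\Omega$ of class $C^2$, and let $\Sigma_0\subset\Sigma$ be compact. For $y\in\Sigma_0$ we consider two cases:
\begin{enumerate}
\item[(i)] $\Sigma\subset\Gamma_1$. Then we set $\ell=\ell_1$, $c=1/\Phi(\ell_1)$ and $\Lambda=b$.
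\item[(ii)] $\Sigma\subset\Gamma_2$, and $q$ is continuous and negative on $\Sigma$. Then we set $\ell=\ell_2$, $c=1/\Phi'(\ell_2)$ and $\Lambda=\varepsilon|q(y)|$.
\end{enumerate}
For $t\ge0$ we define the profiles
\[
U(t)=c\,\Phi\big((\ell-t)^+\big),\qquad W(t)=U''(t)=c\,\Phi''\big((\ell-t)^+\big).
\]
They satisfy $W''=-U$ in $(0,\ell)$ and $W'(\ell^-)=-c$. Moreover $U(0)=1$, $W(0)=0$ in case (i), and $U'(0)=-1$, $W'(0)=0$ in case (ii). On $\hat\Omega=(\Omega-y)/\varepsilon$ we define
\[
\hat u(x)=\frac{u(y+\varepsilon x)}\Lambda,\qquad\hat w(x)=\frac{\varepsilon^2w(y+\varepsilon x)}\Lambda,\qquad\hat d(x)=\operatorname{dist}(x,\partial\hat\Omega),
\]
and the differences
\[
Y=\hat u-U(\hat d),\qquad Z=\hat w-W(\hat d).
\]
By Theorem \ref{opt} c), $\hat u$ satisfies \eqref{A} in $\hat\Omega$, with $\Delta\hat u=\hat w$.

\begin{lemma}\label{conv}
Assume (i) or (ii), and let $\varrho>0$ and $0<\kappa<\ell$. When $M\to0^+$ we have, uniformly in $y\in\Sigma_0$:
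\begin{enumerate}
\item[a)] $\|Y\|_{L^2(\hat\Omega\cap B_\varrho)}+\|Z\|_{L^2(\hat\Omega\cap B_\varrho)}\to0$;
\item[b)] $\|Y\|_{L^\infty(\hat\Omega\cap B_\varrho)}\to0$;
\item[c)] on $\{x\in\hat\Omega\cap B_\varrho:\hat d(x)=\ell-\kappa\}$, the functions $\hat u$, $|\nabla\hat u|$ and $\hat w$ converge uniformly to $c\Phi(\kappa)$, $c\Phi'(\kappa)$ and $c\Phi''(\kappa)$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $B$ be the ball of radius $\varepsilon^{-1/2}$ centered at the origin. We write $\int$ for integrals over $\hat\Omega\cap B$ and $\int_\partial$ for integrals over $\partial\hat\Omega\cap B$. For small $\varepsilon$ the latter set corresponds to a part of $\Sigma$, the function $\hat d$ is $C^2$ up to the boundary in $\hat\Omega\cap B$ \cite[Section 14.6]{GT}, and
\[
|\nabla\hat d|=1,\quad|\Delta\hat d|\le C\varepsilon\quad\text{in }\hat\Omega\cap B,\qquad|x\cdot\nu|\le C\varepsilon|x|^2\quad\text{on }\partial\hat\Omega\cap B.
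\]
In case (i), $Y$ and $Z$ have zero trace on $\partial\hat\Omega\cap B$, and we put $e=0$. In case (ii) we put $e(x)=q(y+\varepsilon x)/q(y)-1$, which tends to zero uniformly on $\partial\hat\Omega\cap B$.

\vspace{.1cm}
\emph{Equations for the differences.} Let $\varphi\in H^1(\hat\Omega)$ vanish outside $B$ and, in case (i), have zero trace. From \eqref{state} and Green's formula for $U(\hat d)$ we get
\begin{equation}\label{eqY}
\int(\nabla Y\cdot\nabla\varphi+Z\varphi)=\int U'(\hat d)\,\Delta\hat d\;\varphi+\int_\partial e\,\varphi .
\end{equation}
Green's formula in $\{\hat d<\ell\}$ also gives
\[
\int\big(U(\hat d)\varphi-\nabla[W(\hat d)]\cdot\nabla\varphi\big)=\int W'(\hat d)\,\Delta\hat d\;\varphi+c\int_{\{\hat d=\ell\}}\varphi\,ds.
\]
Let $\theta$ be a Lipschitz function with $0\le\theta\le1$ which vanishes outside $B$, and take $\varphi=\theta Y$. The last integral is nonnegative, because $Y=\hat u\ge0$ on $\{\hat d=\ell\}$. Moreover $\hat u-\theta Y=(1-\theta)\hat u+\theta U(\hat d)\ge0$, so that \eqref{adj} yields $\int(\hat u\,\theta Y-\nabla\hat w\cdot\nabla(\theta Y))\le0$. By subtraction,
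\begin{equation}\label{eqZ}
\int\big(\theta Y^2-\nabla Z\cdot\nabla(\theta Y)\big)\le-\int W'(\hat d)\,\Delta\hat d\;\theta Y.
\end{equation}

\emph{The weight.} Let $0<\delta\le1$, to be chosen depending only on $n$. Let $\rho(x)=\exp(-\delta\sqrt{1+|x|^2})$, let $\omega$ be the value of $\rho$ on $\partial B$, and put
\[
\zeta=(\rho-\omega)^+,\qquad\theta=\zeta^2\in C^{1,1}(\mathbb R^n),\qquad E=\int\theta\,(Y^2+Z^2+|\nabla Y|^2).
\]
Below, $C_n$ depends only on $n$, the constants $C_\delta$ do not depend on $\varepsilon$ or $y$, and $o(1)$ refers to $\varepsilon\to0^+$ with $\delta$ fixed. In $B$ we have
\[
|\nabla\zeta|\le\delta\rho,\qquad|\nabla\theta|+|\Delta\theta|\le C_n\delta\rho^2,\qquad\rho^2\le2\theta+2\omega^2,
\]
and $|\partial_\nu\theta|\le C\varepsilon^{1/2}\rho^2$ on $\partial\hat\Omega\cap B$.

The inequality $J(g_{op})\le J(0)$, the choice $v=b$ in \eqref{vi} and the choice $\varphi=w$ in \eqref{adj} show that $\|u\|_V+\|w\|_V$ grows at most like a power of $1/\varepsilon$. The same is then true of the norms of $Y$ and $Z$ in $H^1(\hat\Omega\cap B)$ and in $L^2(\partial\hat\Omega\cap B)$. Since $\omega\le\exp(-\delta\varepsilon^{-1/2})$, the products of these norms with $\omega$ tend to zero. In particular
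\begin{equation}\label{w1}
\int\rho^2(Y^2+Z^2+|\nabla Y|^2)\le2E+o(1).
\end{equation}
The nonnegative test function $\theta\hat w$ in the rescaled inequality \eqref{adj} gives
\[
\int\theta|\nabla\hat w|^2\le2\int\theta\,\hat u\,\hat w+4\int|\nabla\zeta|^2\hat w^2\le C_\delta(E+1).
\]
Hence the squares of the norms of $\zeta Y$ and $\zeta Z$ in $H^1(\hat\Omega)$ are at most $C_\delta(E+1)$. The trace inequality holds in $\hat\Omega$ with a constant independent of $\varepsilon\le1$, as one sees by scaling $\int_{\partial\Omega}v^2\le C\int_\Omega(v^2+|v||\nabla v|)$. Applying it to $\zeta$, $\zeta Y$ and $\zeta Z$, we obtain
\begin{equation}\label{w2}
\int_\partial\rho^2(1+Y^2+Z^2)\le C_\delta(E+1).
\end{equation}
By \eqref{w1} and \eqref{w2}, the right hand side of \eqref{eqZ}, the right hand side of \eqref{eqY} for $\varphi=\theta Y$ or $\varphi=\theta Z$, and $\int_\partial YZ\,\partial_\nu\theta$ are all of the form $o(1)(E+1)$.

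\vspace{.1cm}
\emph{The energy estimate.} We add \eqref{eqZ} and \eqref{eqY} with $\varphi=\theta Z$, and then integrate by parts:
\begin{align*}
\int\theta(Y^2+Z^2)&\le\int\nabla\theta\cdot(Y\nabla Z-Z\nabla Y)+o(1)(E+1)\\
&=-\int\big(2Z\,\nabla\theta\cdot\nabla Y+YZ\,\Delta\theta\big)+\int_\partial YZ\,\partial_\nu\theta+o(1)(E+1)\\
&\le C_n\delta E+o(1)(E+1).
\end{align*}
Next, \eqref{eqY} with $\varphi=\theta Y$ gives
\[
\int\theta|\nabla Y|^2\le\frac12\int\theta(Y^2+Z^2)+C_n\delta E+o(1)(E+1).
\]
Thus $E\le C_n\delta E+o(1)(E+1)$. Choosing $\delta$ with $C_n\delta\le1/2$, we conclude that $E\to0$. This proves a), because for small $\varepsilon$ the weight $\theta$ has a fixed positive lower bound in $B_\varrho$.

\vspace{.1cm}
b) By a), the nonnegative functions $\hat u$ and $\hat w$ are bounded in $L^2(\hat\Omega\cap B_{\varrho+3})$. They satisfy weakly $-\Delta\hat u=-\hat w\le0$ and $-\Delta\hat w\le\hat u$. The boundary conditions are $\hat u=1$, $\hat w=0$ in case (i), and $\partial_\nu\hat u=1+e$, $\partial_\nu\hat w\le0$ in case (ii), and the boundaries are uniformly $C^2$. We apply the local estimates of De Giorgi--Nash--Moser \cite[Theorems 8.17, 8.24, 8.25 and 8.29]{GT}. (Case (ii) reduces to the interior estimates, with bounded data in divergence form, by flattening the boundary and reflecting evenly.) They give successively uniform bounds for $\hat u$ in $L^\infty(\hat\Omega\cap B_{\varrho+2})$, for $\hat w$ in $L^\infty(\hat\Omega\cap B_{\varrho+1})$, and for a H\"older norm of $\hat u$ in $\hat\Omega\cap B_\varrho$. Since $\varrho$ is arbitrary, this equicontinuity and a) imply b).

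\vspace{.1cm}
c) Let $\kappa'=\frac12\min(\kappa,\ell-\kappa)$. By b), for small $\varepsilon$ we have $\hat u>0$ in the part of $\hat\Omega\cap B_{\varrho+1}$ where $|\hat d-(\ell-\kappa)|<\kappa'$. In this set \eqref{system} gives
\[
\Delta Z=-Y+O(\varepsilon),\qquad\Delta Y=Z+O(\varepsilon).
\]
By a), b) and interior estimates, first $Z$ and then $\nabla Y$ tend to zero uniformly at any fixed positive distance from the boundary of this set. This gives c).
\end{proof}

The convergence of the profiles does not by itself locate the free boundary, because a small multiple of a solution of \eqref{A} is again a solution. We obtain the exact vanishing from Lemma \ref{vanish}.

\begin{theorem}\label{width}
Assume (i) or (ii), and let $0<\gamma<\ell$ and $T>\ell+\gamma$. There exists $M_0>0$ such that, for all $0<M<M_0$ and $y\in\Sigma_0$, at the point $x=y-tM^{1/4}\nu(y)$ we have:
\begin{enumerate}
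\item[a)] $u_{g_{op}}(x)>0$ and $g_{op}(x)<0$ if $0<t\le\ell-\gamma$;
\item[b)] $u_{g_{op}}(x)=0$ and $g_{op}(x)=0$ if $\ell+\gamma\le t\le T$.
\end{enumerate}
In particular, if $\partial\Omega$ is of class $C^2$ and $\Gamma_2=\emptyset$, then for all sufficiently small $M$
\begin{equation}\label{collar}
\big\{x\in\Omega:\ d(x)\le(\ell_1-\gamma)M^{1/4}\big\}\subset\Omega^+\subset\big\{x\in\Omega:\ d(x)<(\ell_1+\gamma)M^{1/4}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $x_0=-t\nu(y)$ with $0<t\le T$. For small $\varepsilon$ we have $x_0\in\hat\Omega$ and $\hat d(x_0)=t$. By Theorem \ref{opt}, it suffices to decide whether $\hat u(x_0)$ is positive.

\vspace{.1cm}
a) If $t\le\ell-\gamma$, then $U(t)\ge c\,\Phi(\gamma)>0$, and Lemma \ref{conv} b) gives $\hat u(x_0)>0$ for small $M$.

\vspace{.1cm}
b) When $s\to0^+$ we have $\Phi(s)\sim s^3/6$, $\Phi'(s)\sim s^2/2$ and $\Phi''(s)\sim s$. So we can fix $\kappa\in(0,\ell)$ such that
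\[
\Phi'(\kappa)^2<4n\,\Phi(\kappa)\Phi''(\kappa),\qquad\frac{2n}{\gamma^2}\Phi(\kappa)+\frac4\gamma\Phi'(\kappa)<\Phi''(\kappa).
\]
Let $G=\{x\in\hat\Omega:\hat d(x)>\ell-\kappa\}$. Then $x_0\in G$, $\overline G\subset\hat\Omega$, and $\hat d=\ell-\kappa$ on $\partial G$. By Lemma \ref{conv} c) with $\varrho=T+2R$, there is $M_0>0$, independent of $y$ and $t$, such that for $M<M_0$
\[
|\nabla\hat u|^2\le4n\,\hat u\,\hat w,\qquad\frac{2n}{\gamma^2}\,\hat u+\frac4\gamma\,|\nabla\hat u|\le\hat w\qquad\text{on }\partial G\cap B_{T+2R}.
\]
For $x\in\partial G$ we have $|x-x_0|\ge\hat d(x_0)-\hat d(x)\ge\gamma$. Therefore \eqref{G1} and \eqref{G2} hold for $\hat u$ when the origin is moved to $x_0$, and Lemma \ref{vanish} gives $\hat u(x_0)=0$.

\vspace{.1cm}
To obtain \eqref{collar}, we take $\Sigma_0=\Sigma=\partial\Omega$ and $T=30\sqrt n$. Every $x\in\Omega$ has the form $y-d(x)\nu(y)$, where $y$ is a nearest boundary point. We use a) and b) if $d(x)\le TM^{1/4}$, and Theorem \ref{core} a) otherwise.
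\end{proof}

\noindent\textbf{Remark 3}: There is no layer along a flat insulated wall. Let $B$ be a ball with center $x_0\in\Omega$ and radius greater than $30\sqrt n\,M^{1/4}$. Suppose that $B\cap\Omega=B\cap\{x_n>0\}$, that $B\cap\partial\Omega\subset\Gamma_2$, and that $q=0$ there. By \eqref{adj} and \eqref{state}, the proof of Theorem \ref{opt} c) applies in $B$ to the even extensions of $u$ and $w$. Lemma \ref{vanish} then gives $u(x_0)=0$.

\section{Conclusions}

In every bounded Lipschitz domain, the optimal control of $(P)$ and its state are supported within distance $30\sqrt n\,M^{1/4}$ of the boundary, whatever the temperature $b$ and the heat flux $q$. This bound is optimal up to an absolute factor. The admissible controls can therefore be restricted a priori to this layer without any truncation error. When $M\to0^+$, the width of the layer is asymptotic to $\beta(4M)^{1/4}$ along $C^2$ portions of $\Gamma_1$, and to $\frac\pi2(4M)^{1/4}$ along $C^2$ portions of $\Gamma_2$ where $q$ is continuous and negative. We have not determined the best constant in Theorem \ref{core}, nor whether the finite element optimal controls of \cite{OT} have an exact dead core for a fixed mesh size $h>0$.

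\end{document}
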